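\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\bR{\mathbb{R}}\def\bP{\mathbb{P}}\def\bQ{\mathbb{Q}}\def\bE{\mathbb{E}}
\def\cE{\mathcal{E}}\def\cG{\mathcal{G}}
\newcommand{\wt}{\widetilde}

\title{Trading observation time for Fourier modes:\\ the Blackwell order for some linear SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine when one spectral observation of a stochastic fractional heat equation is at least as good as another for every statistical problem about the drift coefficient. The answer is a pointwise inequality between two explicit piecewise linear functions. For zero initial data it says that the eigenvalues of the observed modes, multiplied by the observation time, are ordered by weak majorization. If the two functions are ordered and distinct, the most powerful tests have strictly ordered Type~II errors at every significance level. On an interval, we obtain two exact exchange rates between observation time and number of modes, and we show that between these rates the power curves cross. The criterion is non-asymptotic. Its proof represents all observation schemes as stopping rules for a single Brownian motion with drift.

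\bigskip
{\noindent\small {\bf Keywords:} hypothesis testing for SPDE; comparison of experiments; majorization; Ornstein--Uhlenbeck process; Lamperti representation; fractional heat equation.

\smallskip\noindent {\bf MSC2020:} 60H15, 62B15, 62M02}
\end{abstract}

\section{Introduction}

In the spectral approach to inference for Stochastic Partial Differential Equations (SPDEs), which goes back to \cite{HKR93}, the data are the first $N$ Fourier modes of the solution on a time interval $[0,T]$. Cialenco and Xu studied the test of two simple hypotheses on the drift coefficient from such data, first asymptotically \cite{CX15} and then for finite $T$ and $N$ \cite{CX14}. In \cite{CX14} they treat large $T$ and large $N$ separately, and they remark in a footnote that the two sets of results are in a sense symmetric under the exchange of $T$ with $M$, the sum of the first $N$ eigenvalues of the drift operator. Indeed, their critical values and error bounds depend on $T$ and $N$ only through $MT$, and $N$ appears by itself only in a side condition. The same product governs the asymptotic variance of the Maximum Likelihood Estimator (MLE); see \cite{CX15}, and \cite{CDK20} for the joint limit in $T$ and $N$.

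This raises a question about the observations themselves. \emph{Can time really be exchanged for modes, and at what rate?} More precisely, when is one choice of $(N,T)$ at least as good as another for every test, every estimation problem and every loss function? This is the order of Blackwell \cite{Bla53}.

We answer the question for arbitrary domains, deterministic initial data and observation windows. For zero initial data the order turns out to be weak majorization of the eigenvalues multiplied by $T$, and the comparison of the products $MT$ is only the last of the majorization inequalities. On an interval, time buys modes at a rate set by $M$, whereas modes buy time at a worse rate, set by the largest observed eigenvalue. In particular, of two schemes on an interval with the same $MT$, the one with fewer modes has a strictly smaller Type~II error, at every level and for every pair of hypotheses.

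A classical model for such a characterization is the theorem of Hansen and Torgersen \cite{HT74} on linear normal experiments; see \cite{Tor91} for the general theory and \cite{Gre96} for sequential experiments. For linear dynamical systems, Tu, Frostig and Soltanolkotabi \cite{TFS24} compare few long trajectories with many short ones at the level of minimax rates. Meng and Rei\ss\ \cite{MR26} use the spectrum of the Ornstein--Uhlenbeck log-likelihood ratio to obtain rates of classification. We know of no earlier characterization of the Blackwell order in the present model, even for independent scalar Ornstein--Uhlenbeck paths of different lengths.

Three ingredients of our proofs are borrowed. The time change that turns the Ornstein--Uhlenbeck score into a Brownian motion is classical \cite[Chapter 17]{LS01}. So is the additivity of squared Bessel processes \cite{SW73}, which lies behind our merging of the modes into one process. Finally, equation \eqref{eq:lamperti} below is a case of the Lamperti-type representation of branching processes with immigration due to Caballero, P\'erez Garmendia and Uribe Bravo \cite{CPU13}, and Lemma~\ref{lem:clock} is a variant of their comparison arguments. What we add is the identification of an observation scheme with an immigration function, the proof that this function characterizes the order, and the consequences for tests.

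The paper is organized as follows. Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:clock} contains the Brownian representation. The main theorem is proved in Section~\ref{sec:general}. In Section~\ref{sec:simple} we turn to simple hypotheses, prove the strict inequality between Type~II errors, and find the behavior of the power curve at its two ends. Section~\ref{sec:rates} gives the exchange rates and some examples. Section~\ref{sec:conclusion} discusses the limits of the results.

\subsection{Setup of the problem and an auxiliary formula}\label{sec:setup}

Let $G\subset\bR^d$ be a bounded domain, and let $h_k$ be an orthonormal basis of Dirichlet eigenfunctions, $-\Delta h_k=\lambda_k^2h_k$, with $0<\lambda_1\le\lambda_2\le\cdots$. As in \cite{CX14}, consider
\begin{equation}\label{eq:spde}
dU+\theta(-\Delta)^\beta U\,dt=\sigma\sum_{k\ge1}\lambda_k^{-\gamma}h_k\,dw_k(t),\qquad U(0)=U_0 .
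\end{equation}
Here $\beta,\sigma>0$, $\gamma\ge0$ and the deterministic $U_0$ are known, $\theta$ is unknown, and the $w_k$ are independent Brownian motions. Suppose that the mode $u_k=(U,h_k)$ is observed on $[0,T_k]$, for $k=1,\dots,N$. Put
\[
t_k=\lambda_k^{2\beta}T_k,\qquad x_k=\sigma^{-2}\lambda_k^{2\beta+2\gamma}u_k(0)^2,\qquad
y_k(s)=\pm\,\sigma^{-1}\lambda_k^{\beta+\gamma}u_k(\lambda_k^{-2\beta}s),
\]
with the sign chosen so that $y_k(0)\ge0$. The data then become
\begin{equation}\label{eq:ou}
dy_k=-\theta y_k\,ds+dW_k,\qquad y_k(0)=\sqrt{x_k},\qquad 0\le s\le t_k,
\end{equation}
with independent Brownian motions $W_k$.

A \emph{scheme} $\cE$ is any finite list of pairs $(t_k,x_k)$ with $t_k>0$ and $x_k\ge0$, together with the laws $\bP_\theta$ of \eqref{eq:ou}. These laws are defined for all real $\theta$, and $\bP_0$ is a Wiener measure. By Girsanov's theorem,
\begin{equation}\label{eq:density}
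\frac{d\bP_\theta}{d\bP_0}=\exp\Big(\theta Z-\frac{\theta^2}{2}I\Big),\qquad
Z=\frac12\sum_k\big(x_k+t_k-y_k(t_k)^2\big),\qquad I=\sum_k\int_0^{t_k}y_k^2\,ds .
\end{equation}
We write $t^*=\max_kt_k$, and we define the \emph{profile} of $\cE$ by
\begin{equation}\label{eq:profile}
F(c)=\sum_{k:\ t_k\ge c}(x_k+t_k-c),\qquad c\ge0 .
\end{equation}
In the setting of \cite{CX14}, with $U_0=0$ and $T_k=T$, we have $F(0)=MT$ and $t^*=\lambda_N^{2\beta}T$, where $M=\sum_{k\le N}\lambda_k^{2\beta}$.

Objects attached to a second scheme $\wt\cE$ carry a tilde. The two schemes may come from different equations of the form \eqref{eq:spde}. For $\Theta\subset\bR$, we write $\cE\succeq_\Theta\wt\cE$ if there is a Markov kernel $K$, not depending on $\theta$, such that
\[
\bP_\theta K=\wt\bP_\theta\qquad\text{for all }\theta\in\Theta .
\]
In that case every procedure based on $\wt\cE$ can be reproduced from $\cE$ with the same risk function on $\Theta$.

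We will need the following formula of Cameron--Martin type. It is classical, and for $x_k=0$ it gives the cumulant generating function used in \cite{CX14,CX15}.

\begin{lemma}\label{lem:cm}
Let $a,\kappa\in\bR$, and let $\psi$ solve $\psi''=\kappa\psi$, $\psi(0)=1$, $\psi'(0)=a$. Assume that $\psi>0$ on $[0,t^*]$, and put $\varphi(t)=\ln\psi(t)-at$. Then
\[
\bE_0\exp\Big(aZ-\frac\kappa2I\Big)=\exp\Big(-\frac12\sum_k\big[\varphi(t_k)+x_k\varphi'(t_k)\big]\Big).
\]
\end{lemma}
\begin{proof}
By independence it suffices to treat one mode $(t,x)$. The function $A=\psi'/\psi$ satisfies $A'+A^2=\kappa$ and $A(0)=a$. It\^o's formula for $A(t-s)y(s)^2$ gives
\[
-\int_0^tA(t-s)y\,dy-\frac12\int_0^tA(t-s)^2y^2\,ds=-\frac a2y(t)^2-\frac\kappa2I+\frac x2A(t)+\frac12\ln\psi(t).
\]
The exponential of the left side is the Girsanov density of a linear equation with a bounded coefficient, so it has $\bP_0$-mean one. Now use $2Z=x+t-y(t)^2$.
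\end{proof}

\subsection{Representation by a stopped Brownian motion}\label{sec:clock}

We shift the modes so that all of them \emph{end} at time $0$. For $r\le0$, let $Y_k(r)=y_k(t_k+r)$ if $r\ge-t_k$, and $Y_k(r)=0$ otherwise. Put
\[
X(r)=\sum_kY_k(r)^2,\qquad C(r)=\int_{-\infty}^rX(q)\,dq,\qquad g(r)=F(-r).
\]
The function $g$ is nondecreasing and right-continuous. It vanishes before $-t^*$, it is piecewise affine with slopes at most $N$, and
\begin{equation}\label{eq:slope}
g(r-\delta)\le g(r)-\delta\qquad\text{whenever }-t^*\le r-\delta<r\le0 .
\end{equation}

By It\^o's formula, $X=g-2S$, where $S(r)=-\sum_k\int_0^{(t_k+r)_+}y_k\,dy_k$. Under $\bP_\theta$, in the filtration of the shifted modes, $S-\theta C$ is a continuous martingale with quadratic variation $C$. By the Dambis--Dubins--Schwarz theorem \cite[Theorem V.1.7]{RY99}, an extension of the probability space carries a Brownian motion $B$ with drift $\theta$ such that $S=B\circ C$. Denoting right derivatives by $C'_+$, we get
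\begin{equation}\label{eq:lamperti}
C'_+(r)=X(r)=g(r)-2B(C(r))\quad(r<0),\qquad I=C(0),\qquad Z=B(I).
\end{equation}
The restriction of $B$ to $[0,I]$ is a measurable function of the data that does not involve $\theta$, because $B(C(r))=(g(r)-X(r))/2$.

Next we show that $I$ is a stopping time of $B$, given by a rule that depends only on $F$. Let $f$ be continuous on $[0,\infty)$ with $f(0)=0$. Consider a continuous nondecreasing function $\chi$ on an interval $[r_0,r_1]\subset(-\infty,0]$, with $\chi(r_0)=0$. We call $\chi$ \emph{admissible} for $(F,f)$ if it is right-differentiable on $[r_0,r_1)$ and, for some $\delta>0$,
\[
\chi'_+(r)\le g(r)-2f(\chi(r))-\delta,\qquad r_0\le r<r_1 .
\]
For $v>0$, let $A_v(F)$ be the set of all $f$ for which some admissible $\chi$ has $\chi(r_1)=v$. Define
\[
\tau_F(f)=\sup\{v>0:\ f\in A_v(F)\},\qquad \sup\emptyset=0 .
\]
Two properties follow directly from the definition.
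\begin{itemize}
\item[(P1)] The set $A_v(F)$ decreases in $v$ and increases in $F$. In particular, $\wt F\le F$ implies $\tau_{\wt F}\le\tau_F$.
\item[(P2)] If $f\in A_v(F)$, then there is $\varepsilon>0$ such that $A_v(F)$ contains every $\hat f$ with $\hat f\le f+\varepsilon$ on $[0,v]$. (Take $\varepsilon=\delta/4$.)
\end{itemize}
Consequently, the sets $\{\tau_F>v\}$ are open for locally uniform convergence, and $\tau_F(f)\wedge v$ depends only on the restriction of $f$ to $[0,v]$. So $\tau_F$ is a stopping time of the right-continuous canonical filtration $(\cG_v)$.

\begin{lemma}\label{lem:clock}
Let $C$ be continuous and nondecreasing on $(-\infty,0]$, with $C=0$ on $(-\infty,-t^*]$ and $C'_+=g-2f\circ C$ on $(-\infty,0)$. Then $\tau_F(f)=C(0)$. If $\wt C$ has the same properties for a profile $\wt F\le F$ and the same $f$, then $\wt C\le C$.
\end{lemma}
\begin{proof}
We first show that every admissible $\chi$ satisfies $\chi\le C$. Suppose that $\chi(r)>C(r)$, and let $q$ be the last point of $[r_0,r]$ at which $\chi\le C$. Then $\chi(q)=C(q)$ and $\chi'_+(q)\ge C'_+(q)$. But admissibility gives $\chi'_+(q)\le C'_+(q)-\delta$, a contradiction. Hence $\tau_F(f)\le C(0)$.

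By \eqref{eq:slope}, for small $\delta>0$ the function $r\mapsto C(r-\delta)$ is admissible on $[-t^*+\delta,0]$. Thus $\tau_F(f)\ge C(-\delta)$, and we let $\delta\to0$. In the same way $\wt C(\cdot-\delta)$ is admissible for $\wt F$, hence for $F$. So it lies below $C$, and letting $\delta\to0$ gives $\wt C\le C$.
\end{proof}

Combining the lemma with \eqref{eq:lamperti}, we obtain, for every $\theta\in\bR$,
\begin{equation}\label{eq:rep}
(I,Z)=\big(\tau_F(B),\,B(\tau_F(B))\big)\qquad\text{a.s.}
\end{equation}

\section{The case of general decision problems}\label{sec:general}

We can now state the main result. It applies, for instance, to $\Theta=(0,\infty)$, and also to any small interval of positive values of $\theta$.

\begin{theorem}\label{th:main}
Assume that $\Theta\subset\bR$ has an accumulation point in $\bR$. Then
\[
\cE\succeq_\Theta\wt\cE\qquad\Longleftrightarrow\qquad F(c)\ge\wt F(c)\quad\text{for all }c\ge0 .
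\]
If both schemes have zero initial data, this holds if and only if
\begin{equation}\label{eq:major}
t_{[1]}+\dots+t_{[j]}\ \ge\ \wt t_{[1]}+\dots+\wt t_{[j]}\qquad\text{for all }j\ge1,
\end{equation}
where $t_{[1]}\ge t_{[2]}\ge\cdots$ denotes the decreasing rearrangement, continued by zeros.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Assume that $F\ge\wt F$, and let $B$ be the Brownian motion attached to $\cE$. By (P1) and \eqref{eq:rep}, $\tau_{\wt F}(B)\le\tau_F(B)=I$. Therefore $\tau_{\wt F}(B)=\tau_{\wt F}(B(\cdot\wedge I))\wedge I$, and the pair
\begin{equation}\label{eq:pair}
\big(\tau_{\wt F}(B),\,B(\tau_{\wt F}(B))\big)
\end{equation}
is a measurable function of the data of $\cE$ that does not involve $\theta$. Under $\bP_\theta$, the process $B$ is a Brownian motion with drift $\theta$. So, by \eqref{eq:rep} applied to $\wt\cE$, the pair \eqref{eq:pair} has the law of $(\wt I,\wt Z)$ under $\wt\bP_\theta$.

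By \eqref{eq:density}, the conditional law of the data of $\wt\cE$ given $(\wt I,\wt Z)$ does not depend on $\theta$. Sampling from this conditional law at the point \eqref{eq:pair} defines a kernel $K$ with $\bP_\theta K=\wt\bP_\theta$ for all real $\theta$.

\smallskip
\emph{Necessity.} Assume that $\bP_\theta K=\wt\bP_\theta$ on $\Theta$. We first extend this identity to all of $\bR$. For bounded measurable $h$ and real $\theta,z$,
\[
\bE_{\theta+z}h=\bE_\theta\Big[h\exp\Big(z(Z-\theta I)-\frac{z^2}2I\Big)\Big].
\]
The variable $|Z|+I$ is at most a constant times $1+\max_k\sup_sy_k(s)^2$. By Fernique's theorem it has a finite exponential moment under $\bP_\theta$, so the right side is holomorphic for complex $z$ near $0$. Hence $\theta\mapsto\bE_\theta h$ is real analytic on $\bR$, and the same is true for $\wt\cE$. For each measurable set $D$, the analytic functions $(\bP_\theta K)(D)$ and $\wt\bP_\theta(D)$ agree on $\Theta$, and therefore on $\bR$.

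We may now use negative values of $\theta$. For $b>0$ and $0<p<1$, consider the Hellinger integral
\[
H(b,p)=\int(d\bP_b)^p(d\bP_{-b})^{1-p}=\bE_0\exp\Big((2p-1)bZ-\frac{b^2}2I\Big).
\]
By Jensen's inequality a Markov kernel cannot decrease a Hellinger integral, so $H\le\wt H$. Lemma~\ref{lem:cm} applies with $\psi(t)=pe^{bt}+(1-p)e^{-bt}$, and
\[
\varphi(t)=\ln\big(pe^{2bt}+1-p\big)-2pbt,\qquad \frac{\varphi'(t)}{2b}=\frac{pe^{2bt}}{pe^{2bt}+1-p}-p .
\]
Fix $c>0$ different from all $t_k$ and $\wt t_k$, take $p=e^{-2bc}$, and let $b\to\infty$. For $t\ne c$ we have $\varphi(t)/(2b)\to(t-c)_+$ and $\varphi'(t)/(2b)\to\mathbf 1_{\{t>c\}}$. Therefore
\[
F(c)=-\lim_{b\to\infty}\frac1b\ln H(b,e^{-2bc})\ \ge\ -\lim_{b\to\infty}\frac1b\ln\wt H(b,e^{-2bc})=\wt F(c).
\]
Profiles are left-continuous on $(0,\infty)$ and continuous at $0$, so $F\ge\wt F$ everywhere.

\smallskip
\emph{Zero initial data.} Here $F(c)=\sum_k(t_k-c)_+$. With $s_j=t_{[1]}+\dots+t_{[j]}$ and $s_0=0$, we have $F(c)=\max_{j\ge0}(s_j-jc)$ and $s_j=\min_{c\ge0}(F(c)+jc)$. Hence $F\ge\wt F$ is equivalent to \eqref{eq:major}.
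\end{proof}

Since the order is the same for all such $\Theta$, we denote it simply by $\succeq$. Here are some consequences.
\begin{enumerate}
\item Among the schemes with $N$ modes, zero initial data and $\sum_kt_k=MT$, the worst consists of $N$ paths of equal length. All of them are dominated by one Ornstein--Uhlenbeck path of length $MT$.
\item For a single mode and $h>0$, we have $(t+h,0)\succeq(t,x)$ if and only if $h\ge x$. On the other hand, $(t,x)\succeq(t+h,0)$ fails for every $x$. So time can replace initial energy, but not conversely.
\item Consider the systems $dY=-\theta AY\,dt+dW$, $Y(0)=0$, observed on $[0,1]$, where $A$ is a known symmetric positive definite matrix. After diagonalization, the $t_k$ are the eigenvalues of $A$. Thus the Blackwell order on these systems is domination in all Ky Fan norms.
\end{enumerate}
Note also that \eqref{eq:pair} uses no randomization. When $F\ge\wt F$, a deterministic function of the data of $\cE$ has, for every $\theta$, exactly the law of the MLE $\wt Z/\wt I$ of the other scheme.

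\section{The case of simple hypotheses}\label{sec:simple}

Fix $0<\theta_0<\theta_1$, and consider testing $\theta=\theta_0$ against $\theta=\theta_1$. The likelihood ratio $L=d\bP_{\theta_1}/d\bP_{\theta_0}$ is given by
\begin{equation}\label{eq:L}
\ln L=\frac{\theta_1-\theta_0}{2}\Big(F(0)-\sum_ky_k(t_k)^2-(\theta_0+\theta_1)I\Big).
\end{equation}
It is a continuous function of the paths, for the uniform norm. Its law has no atoms, since $\ln L$ is a nonconstant quadratic functional of a Gaussian process. For $\alpha\in(0,1)$, the most powerful test of level $\alpha$ rejects on $\{L>c_\alpha\}$, where $c_\alpha>0$ and $\bP_{\theta_0}(L>c_\alpha)=\alpha$. We denote its Type~II error by $e(\alpha)$. We will use several times that $\bP_{\theta_0}$ charges every nonempty open set of paths with the prescribed initial values.

Theorem~\ref{th:main} shows that $F\ge\wt F$ implies $e\le\wt e$. The next result excludes equality.

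\begin{theorem}\label{th:strict}
If $F\ge\wt F$ and $F\neq\wt F$, then $e(\alpha)<\wt e(\alpha)$ for every $\alpha\in(0,1)$.
\end{theorem}

\begin{proof}
Let $\bQ_\theta$ be the law of a Brownian motion $B$ with drift $\theta$. Put $\tau=\tau_F(B)$, $\wt\tau=\tau_{\wt F}(B)$, and
\[
\Lambda_v=\exp\Big((\theta_1-\theta_0)B(v)-\frac{\theta_1^2-\theta_0^2}{2}v\Big),\qquad R=\{\Lambda_{\wt\tau}>\wt c_\alpha\}.
\]
By \eqref{eq:rep}, $\Lambda_\tau$ and $\Lambda_{\wt\tau}$ have the laws of $L$ and $\wt L$ under each hypothesis, and $\wt\tau\le\tau<\infty$ almost surely.

\smallskip
\emph{Step 1: $\bQ_{\theta_0}(R\cap\{\wt\tau<\tau\})>0$.}
Realize the data of both schemes, under $\theta_0$, over the same $B$, by drawing each from its conditional law given $B$. Then \eqref{eq:lamperti} holds for both, and $\wt C\le C$ by Lemma~\ref{lem:clock}. Label the modes of $\wt\cE$ so that $\wt t_1=\wt t^*$. We choose a point $r_*<0$ such that, almost surely,
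\begin{equation}\label{eq:differ}
C\ \text{and}\ \wt C\ \text{do not coincide on }[r_*,0].
\end{equation}
If $g(r_*)>\wt g(r_*)$ for some $r_*\in(-\wt t^*,0)$, we take this point, and \eqref{eq:differ} follows by comparing right derivatives at $r_*$. Otherwise $g=\wt g$ on $[-\wt t^*,0]$, and $F\ne\wt F$ forces $t^*>\wt t^*$. In this case we take $r_*=-\wt t^*$, so that $C(r_*)>0=\wt C(r_*)$. Moreover $\wt g(r_*)=g(r_*)>0$, so the labels can be chosen with $\wt x_1>0$.

The event
\[
D=\big\{\wt L>\wt c_\alpha,\ \ \wt Y_1\text{ has no zero in }[r_*,0]\big\}
\]
is an open set of paths. It is nonempty: take any paths with $\wt L>\wt c_\alpha$, and replace $\wt y_1(s)$ by $|\wt y_1(s)|+\varepsilon s$ with a small $\varepsilon>0$. So $D$ has positive probability. Since $D\subset R$, it remains to show that $\wt\tau<\tau$ almost surely on $D$.

On $D$ we have $\wt X\ge m$ on $[r_*,0]$, for some random $m>0$. Suppose that $\wt\tau=\tau$, that is, $\wt C(0)=C(0)$. Let $r$ be the smallest point of $[r_*,0]$ such that $C=\wt C$ on $[r,0]$. By \eqref{eq:differ}, $r>r_*$. Put $v=C(r)$.

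Almost surely, $X$ and $\wt X$ are positive almost everywhere on $[r_*,0]$. So on this interval $C$ and $\wt C$ have absolutely continuous inverses $\rho$ and $\wt\rho$, with derivatives $1/X(\rho)$ and $1/\wt X(\wt\rho)$. The difference $J=\wt\rho-\rho$ is nonnegative, and $J(v)=0$. For $w$ in a small left neighborhood of $v$, the points $\rho(w)\le\wt\rho(w)<r$ lie in an interval on which $\wt g$ is affine, and $\wt NJ(w)\le m/2$. For such $w$,
\[
X(\rho(w))=g(\rho(w))-2B(w)\ \ge\ \wt g(\rho(w))-2B(w)\ \ge\ \wt X(\wt\rho(w))-\wt NJ(w)\ \ge\ m/2 .
\]
It follows that $J'\ge-2\wt Nm^{-2}J$ almost everywhere in this neighborhood. Thus $\exp(2\wt Nm^{-2}w)J(w)$ is nonnegative, nondecreasing, and zero at $w=v$. So $J$ vanishes in the neighborhood, which contradicts the minimality of $r$.

\smallskip
\emph{Step 2.} Since $\tau$ is finite under both hypotheses, Wald's likelihood ratio identity shows that $\Lambda_\tau$ is the density of $\bQ_{\theta_1}$ with respect to $\bQ_{\theta_0}$ on $\cG_\tau$. The event $R\in\cG_{\wt\tau}\subset\cG_\tau$ is a rejection region of level $\alpha$ with Type~II error $\wt e(\alpha)$. Hence $e(\alpha)\le\wt e(\alpha)$.

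Suppose that equality holds. By the uniqueness part of the Neyman--Pearson lemma, $R=\{\Lambda_\tau>c_\alpha\}$ almost surely. Under $\bQ_{\theta_0}$, $\Lambda_{v\wedge\tau}$ is the conditional expectation of $\Lambda_\tau$ given $\cG_{v\wedge\tau}$. So, for each $v$,
\begin{equation}\label{eq:above}
\Lambda_v\ge c_\alpha\qquad\text{a.s. on }R\cap\{\wt\tau<v<\tau\}.
\end{equation}
By Step 1, there are rational $u<v$ such that $R\cap\{\wt\tau<u\}\cap\{\tau>v\}$ has positive probability. The event $R\cap\{\wt\tau<u\}$ depends only on the path up to time $u$. Hence a set of paths on $[0,u]$ of positive probability lies in this event and has continuations with $\tau>v$.

Take such a path and such a continuation, and subtract from it the function $w\mapsto n(w-u)_+$. By (P2) we still have $\tau>v$, and for large $n$ we have $\Lambda_v<c_\alpha$. These two conditions define an open set of continuations. It is nonempty, so it has positive conditional probability. This contradicts \eqref{eq:above}.
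\end{proof}

Next we ask how much of the criterion is forced by a single pair of hypotheses. The two ends of the power curve recover the two ends of the profile. For $\omega>0$, let
\[
\eta(\omega)=\arctan\frac{\omega}{\theta_0}+\arctan\frac{\omega}{\theta_1}\in(0,\pi).
\]

\begin{theorem}\label{th:ends}
Let $\omega>0$ be the unique solution of $\omega t^*+\eta(\omega)=\pi$. Then
\begin{equation}\label{eq:ends}
\lim_{\alpha\to0}\frac{1-e(\alpha)}{\alpha}=\exp\Big(\frac{\theta_1-\theta_0}{2}F(0)\Big),\qquad
\lim_{\alpha\to1}\frac{\ln e(\alpha)}{\ln(1-\alpha)}=\frac{\theta_1^2+\omega^2}{\theta_0^2+\omega^2}.
\end{equation}
Consequently, if $F(0)>\wt F(0)$, then $e(\alpha)<\wt e(\alpha)$ for all $\alpha$ close to $0$. If $t^*>\wt t^*$, then $e(\alpha)<\wt e(\alpha)$ for all $\alpha$ close to $1$.
\end{theorem}

\begin{proof}
The ratio $(1-e(\alpha))/\alpha=\bE_{\theta_0}[L\mid L>c_\alpha]$ tends to the essential supremum of $L$ as $\alpha\to0$. By continuity and full support, this is the supremum of $L$ over all paths. Taking paths that drop quickly to zero in \eqref{eq:L}, we get the first limit.

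For the second limit, let $0<\hat\omega<\omega$ and $q=(\theta_0^2+\hat\omega^2)/(\theta_1^2-\theta_0^2)$. Then $\bE_{\theta_0}L^{-q}=\bE_0\exp(aZ-\kappa I/2)$, where
\[
\kappa=-\hat\omega^2,\qquad a=\frac{\theta_0\theta_1-\hat\omega^2}{\theta_0+\theta_1}=\hat\omega\cot\eta(\hat\omega).
\]
The corresponding function $\psi(t)=\sin(\hat\omega t+\eta(\hat\omega))/\sin\eta(\hat\omega)$ is positive on $[0,t^*]$. So $\bE_{\theta_0}L^{-q}<\infty$ by Lemma~\ref{lem:cm}. H\"older's inequality gives
\[
1-\alpha=\bP_{\theta_0}(L\le c_\alpha)\le e(\alpha)^{q/(q+1)}\big(\bE_{\theta_0}L^{-q}\big)^{1/(q+1)} .
\]
Hence the upper limit of $\ln e(\alpha)/\ln(1-\alpha)$ is at most $1+1/q=(\theta_1^2+\hat\omega^2)/(\theta_0^2+\hat\omega^2)$, and we let $\hat\omega\to\omega$.

For the opposite bound we exhibit a test. Let $y$ be a mode of length $t^*$, with driving noise $W$, and let $h(s)=\sin\omega s$. From $\omega t^*=\pi-\eta(\omega)$ we get, for $j=0,1$,
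\[
\frac{h'(t^*)+\theta_jh(t^*)}{\theta_j^2+\omega^2}=\frac{\omega}{\sqrt{(\theta_0^2+\omega^2)(\theta_1^2+\omega^2)}}=:m .
\]
Put $\xi=\int_0^{t^*}hy\,ds+my(t^*)$ and $V=\int_0^{t^*}h^2\,ds+mh(t^*)>0$. Under $\bP_{\theta_j}$, integration by parts gives
\[
\int_0^{t^*}(h'+\theta_jh)\,dW=(\theta_j^2+\omega^2)\xi-\omega y(0),\qquad
\int_0^{t^*}(h'+\theta_jh)^2\,ds=(\theta_j^2+\omega^2)V .
\]
So $\xi$ is Gaussian with variance $V/(\theta_j^2+\omega^2)$. Consider the level $\alpha$ test that accepts the null hypothesis when $\xi$ exceeds a threshold. By the Gaussian tail asymptotics, as $\alpha\to1$ its Type~II error is $(1-\alpha)^{\nu+o(1)}$, where $\nu=(\theta_1^2+\omega^2)/(\theta_0^2+\omega^2)$. This error is at least $e(\alpha)$, which proves the second limit.

Finally, $\omega$ is strictly decreasing in $t^*$, and $\nu$ is strictly decreasing in $\omega$. The last two assertions follow.
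\end{proof}

\section{Observation time versus number of Fourier modes}\label{sec:rates}

We return to the setting of \cite{CX14}. Let $U_0=0$, and let $\cE(N,T)$ be the scheme in which the first $N$ modes of \eqref{eq:spde} are observed on $[0,T]$. Write $\mu_k=\lambda_k^{2\beta}$ and $M_N=\mu_1+\dots+\mu_N$, with $\mu_k=M_k=0$ for $k\le0$. By Theorem~\ref{th:main}, on any domain,
\begin{equation}\label{eq:NT}
\cE(N,T)\succeq\cE(\wt N,\wt T)\quad\Longleftrightarrow\quad T(M_N-M_{N-j})\ge\wt T(M_{\wt N}-M_{\wt N-j})\ \text{ for all }j\ge1 .
\end{equation}

\subsection{The two exchange rates}

On an interval, $\mu_k$ is proportional to $k^{2\beta}$, so the following theorem applies for every $\beta>0$.

\begin{theorem}\label{th:rates}
Assume that $\mu_{k+1}/\mu_k$ is nonincreasing in $k\ge1$. Let $N<\wt N$, $\cE=\cE(N,T)$, $\wt\cE=\cE(\wt N,\wt T)$, and
\[
T_-=\frac{\mu_{\wt N}}{\mu_N}\,\wt T,\qquad T_+=\frac{M_{\wt N}}{M_N}\,\wt T .
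\]
Then $T_-<T_+$, and the following statements hold for every pair $0<\theta_0<\theta_1$.
\begin{enumerate}
\item[(i)] If $T\ge T_+$, then $\cE\succeq\wt\cE$, and $e(\alpha)<\wt e(\alpha)$ for all $\alpha\in(0,1)$.
\item[(ii)] If $T\le T_-$, then $\wt\cE\succeq\cE$, and $\wt e(\alpha)<e(\alpha)$ for all $\alpha\in(0,1)$.
\item[(iii)] If $T_-<T<T_+$, then $\wt e(\alpha)<e(\alpha)$ for $\alpha$ close to $0$, and $e(\alpha)<\wt e(\alpha)$ for $\alpha$ close to $1$. In particular, neither scheme dominates the other, even on $\{\theta_0,\theta_1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By assumption, the numbers $a_i=\mu_{N-i}/\mu_{\wt N-i}$, $0\le i<\wt N$, are nonincreasing in $i$. The first is positive and the last is zero. For $1\le j\le\wt N$, the ratio
\[
\frac{M_N-M_{N-j}}{M_{\wt N}-M_{\wt N-j}}
\]
is the average of $a_0,\dots,a_{j-1}$ with weights $\mu_{\wt N-i}$. It is therefore nonincreasing in $j$. It equals $\wt T/T_-$ for $j=1$, and it takes the strictly smaller value $\wt T/T_+$ for $j\ge\wt N$. Now \eqref{eq:NT} gives the dominations in (i) and (ii). The two profiles are distinct, since their slopes at $0$ are $-N$ and $-\wt N$. So Theorem~\ref{th:strict} gives the strict inequalities. In case (iii) we have $F(0)<\wt F(0)$ and $t^*>\wt t^*$, and Theorem~\ref{th:ends} applies.
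\end{proof}

Thus, for these schemes, being at least as powerful at all levels for \emph{one} pair of hypotheses is equivalent to being at least as good in \emph{every} decision problem. Equality of the products $MT$ is the boundary case of (i).

\subsection{Numerical examples}

The experiments in \cite{CX14} use $G=[0,\pi]$ and $\beta=1$, with either $N=3$ and varying $T$, or $T=1$ and varying $N$. Table~\ref{tab} compares these two families by means of Theorem~\ref{th:rates}. For example, three modes beat ten modes observed for one unit of time, in every decision problem, exactly when $T\ge27.5$. They lose in every decision problem exactly when $T\le100/9$.

\begin{table}[h]
\centering
\caption{Thresholds for comparing $\cE(3,T)$ with $\cE(\wt N,1)$, for $G=[0,\pi]$ and $\beta=1$.}\label{tab}
\smallskip
\begin{tabular}{ccccc}
\hline
$\wt N$ & 10 & 20 & 40 & 80\\
\hline
$T_-$ & 11.1 & 44.4 & 177.8 & 711.1\\
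$T_+$ & 27.5 & 205 & 1581.4 & 12420\\
\hline
\end{tabular}
\end{table}

In higher dimensions the whole criterion \eqref{eq:NT} has to be checked, and fewer modes need not be better at equal $MT$. For the square $(0,\pi)^2$ and $\beta=1$, the first nine values of $\mu_k$ are $2,5,5,8,10,10,13,13,17$. Thus
\[
\frac{\mu_8}{M_8}=\frac{13}{66}<\frac{17}{83}=\frac{\mu_9}{M_9}.
\]
By Theorem~\ref{th:ends}, at equal $MT$ nine modes have a smaller Type~II error than eight for all levels close to $1$.

\section{Concluding remarks}\label{sec:conclusion}

\textsc{On two-point parameter sets.} For general schemes, the hypothesis on $\Theta$ in Theorem~\ref{th:main} cannot be dropped. With zero initial data, let $\wt\cE$ have lengths $(2,2)$, and let $\cE_n$ have one length $3$ and $n$ lengths $1/2$. Then \eqref{eq:major} fails for $j=2$, whatever $n$ is. Fix $0<\theta_0<\theta_1$. By Theorem~\ref{th:ends}, $e_3<\wt e$ outside some interval $[\alpha_1,\alpha_2]\subset(0,1)$. Moreover, $e_n$ is nonincreasing in $n$, and $e_n(\alpha_1)\to0$, while $\wt e(\alpha_2)>0$. So for large $n$ we have $e_n<\wt e$ at all levels, which implies $\cE_n\succeq_{\{\theta_0,\theta_1\}}\wt\cE$ by \cite{Bla53}. We do not know whether \eqref{eq:major} is forced by $e\le\wt e$ for all positive pairs at once.

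\bigskip\noindent
\textsc{On repeated experiments.} For two hypotheses, incomparable experiments can become comparable after many independent repetitions \cite{MPST21}. This does not happen for the order of Theorem~\ref{th:main}, because the profile of two independent schemes observed together is the sum of their profiles. Hence $n$ copies of $\cE$ dominate $n$ copies of $\wt\cE$ only if $\cE\succeq\wt\cE$. For the same reason, adding a common third scheme to both sides does not affect the comparison.

\bigskip\noindent
\textsc{On stationary data and discrete sampling.} It matters that the initial value is known. If the modes start from their invariant law, the Kullback--Leibler divergence of $\theta=\varepsilon$ from $\theta=2\varepsilon$ equals
\[
\frac N2(1-\ln2)+\frac\varepsilon4\sum_kt_k .
\]
Letting $\varepsilon\to0$, we see that on $\Theta=(0,\infty)$ no amount of time then compensates for the loss of a mode. We have not determined the order in that case, nor for modes sampled at discrete times, where the representation \eqref{eq:lamperti} is not available.

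\end{document}
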